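# A short proof of the asymptotic Bayes optimality of the Benjamini and Hochberg procedure under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bogdan, Chakrabarti and Ghosh showed that, in a sparse scale mixture of normal distributions, the Benjamini and Hochberg procedure at a suitable level asymptotically attains the risk of the Bayes oracle. We derive this theorem from an elementary leave-one-out identity and Jensen's inequality. The argument bounds both error probabilities explicitly for every number of tests. It uses no concentration inequality, no approximation of the random threshold and no division into sparsity regimes. The original growth restrictions on the signal magnitude are not needed, and the expected number of signals may stay bounded. We also show that the conditions on the level are necessary.

## 1. Introduction

The procedure of Benjamini and Hochberg (BH, [2]) was designed to control the false discovery rate (FDR), but it also adapts to an unknown small proportion $p$ of signals among $m$ tests. For estimation this was established in [1]. For testing with additive losses it is the main result of Bogdan, Chakrabarti and Ghosh [5, Theorem 5]: at suitable FDR levels, the ratio of the risk of BH to that of the Bayes oracle tends to one.

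The proof in [5] expands the threshold of the rule controlling the Bayesian FDR and transfers the expansion to the threshold of Genovese and Wasserman [9]. It then traps the BH threshold between two such thresholds by deviation inequalities for the empirical distribution function. This requires $mp\ge(\log m)^\gamma$ with $\gamma>1$, and two upper bounds on the signal magnitude. The journal version [4, Theorem 5.2] admits bounded $mp$. It treats signals on the verge of detectability and refers to an extended manuscript for stronger signals.

The most concise earlier proof known to us is that of Neuvial and Roquain [13, Theorem 3.2]. It controls the type II error by concentration around a deterministic threshold when $mp\to\infty$, and by comparison with the Bonferroni correction when $mp$ is bounded. Its asymptotic conclusions assume that the power of the oracle stays away from zero and one. Recently P. Ghosh and Chakrabarti [10] avoided threshold approximation for a related step-down rule by a crossing argument for the ordered p-values, and in [11] they treated versions of BH under dependence. These papers also handle bounded and diverging $mp$ separately.

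In the present paper we do not locate the BH threshold at all. The usual computation of the FDR sums the rejection indicators, divided by the number of rejections, over the true null hypotheses. We sum them over *all* hypotheses, so that the total is at most one. In the normal scale mixture this trivial inequality bounds an exponential moment of the squared threshold. Jensen's inequality then gives the type II error with the sharp constant, in all regimes at once.

We have not met this treatment of the type II error elsewhere. The other ingredients are known, and we prove them for completeness. The leave-one-out argument is standard [3, 6], and exact formulas for the power in the mixture model are given in [14]. The type I bound comes from the work of Finner and Roters [7, 8] and appears in [13, Theorem 3.2]. We obtain it by running their recursion directly in the mixture model. A leave-one-out proof of that recursion was given by Heesen and Janssen [12].

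Sections 2 and 3 describe the model and the oracle. Section 4 proves the optimality of BH. Section 5, which that proof does not use, gives the converse and recovers the results of [5] on fixed threshold rules. Section 6 comments on the method.

## 2. Statistical model

Let $(\mu_i,X_i)$, $i=1,\dots,m$, be independent pairs. The mean $\mu_i$ is zero with probability $1-p$ and is drawn from $N(0,\tau^2)$ with probability $p\in(0,1)$. Given $\mu_i$, the observation $X_i$ is $N(\mu_i,\sigma^2)$. We test $H_{0i}:\mu_i=0$ against $H_{Ai}:\mu_i\ne0$. Each type I error costs $\delta_0>0$ and each type II error costs $\delta_A>0$. As in [5], put

$$u=\frac{\tau^2}{\sigma^2},\qquad f=\frac{1-p}{p},\qquad \delta=\frac{\delta_0}{\delta_A},\qquad v=uf^2\delta^2 .$$

All rules below treat the tests symmetrically, so the probabilities $t_1$ and $t_2$ of type I and type II errors do not depend on $i$. The risk is

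$$R=m\big((1-p)\delta_0t_1+p\delta_At_2\big)=mp\delta_A\,(f\delta t_1+t_2). \tag{2.1}$$

For $z\ge0$ let $\Psi(z)=2\Phi(z)-1$ and $Q(z)=1-\Psi(z)$, where $\Phi$ is the standard normal distribution function. The function $\Psi$ is increasing and concave, with $\Psi(0)=0$. Moreover,

$$e^{z^2/2}Q(z)=\sqrt{2/\pi}\int_0^\infty e^{-zw-w^2/2}\,dw\quad\text{is decreasing in } z. \tag{2.2}$$

The p-value $P_i=Q(|X_i|/\sigma)$ is uniform under $H_{0i}$. Under $H_{Ai}$ its distribution function is

$$G(t)=Q\!\left(\frac{Q^{-1}(t)}{\sqrt{1+u}}\right).$$

Thus the $P_i$ are independent with common distribution function $F(t)=(1-p)t+pG(t)$, and

$$pG(t)\le F(t)\le p+t. \tag{2.3}$$

## 3. Bayes oracle and asymptotic optimality

Limits are taken along a sequence of parameter values, including $m$ and the level $\alpha$ introduced below. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays away from $0$ and $\infty$. The asymptotic scheme of [5] is

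**(A):** $\quad u\to\infty,\quad v\to\infty,\quad \dfrac{\log v}{u}\to C\in[0,\infty)$.

We may therefore suppose that $v>1$, and we put

$$x=\sqrt{\frac{\log v}{u}} .$$

The risk is minimized by the Bayes oracle, which rejects $H_{0i}$ when the likelihood ratio of $X_i$ exceeds $f\delta$. This happens when

$$\frac{X_i^2}{\sigma^2(1+u)}>x_*^2,\qquad\text{where}\quad x_*=\sqrt{\frac{\log v+\log(1+1/u)}{u}} . \tag{3.4}$$

**Definition.** A rule with risk $R$ is *asymptotically optimal* if $R/R_{opt}\to1$, where $R_{opt}$ is the risk of the oracle.

The type II error probability of the oracle is $\Psi(x_*)$, and $x_*\ge x$. Hence

$$R_{opt}\ge mp\delta_A\Psi(x). \tag{3.5}$$

By the concavity of $\Psi$, and since $x$ is bounded under (A),

$$\Psi(\lambda x)\le\max(1,\lambda)\,\Psi(x)\quad\text{for }\lambda\ge0,\qquad\text{and}\qquad \Psi(x)\asymp x. \tag{3.6}$$

## 4. Optimality of the Benjamini and Hochberg procedure

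Fix a level $\alpha\in(0,1)$. For $j=0,\dots,m$ define

$$N_j(t)=j+\#\{i>j:P_i\le t\},\qquad K_j=\max\{0\le k\le m: N_j(\alpha k/m)\ge k\},\qquad T_j=\frac{\alpha K_j}{m}.$$

BH rejects $H_{0i}$ exactly when $P_i\le T_0$. The threshold $T_j$ is the one BH would use if $P_1,\dots,P_j$ were replaced by zeros. It is a symmetric function of $P_{j+1},\dots,P_m$, and $j\le K_j\le m$. Also

$$N_j(T_j)=K_j. \tag{4.7}$$

Indeed, the number $k=N_j(T_j)\ge K_j$ satisfies $N_j(\alpha k/m)\ge N_j(T_j)=k$, so $k\le K_j$ by maximality.

The following three lemmas hold for all values of the parameters.

**Lemma 1** *For $1\le j\le m$ the events $\{P_j\le T_{j-1}\}$ and $\{P_j\le T_j\}$ coincide, and on them $K_{j-1}=K_j$.*

**Proof.** We have $N_j(t)=N_{j-1}(t)+\mathbf 1\{P_j>t\}$. Hence $K_{j-1}\le K_j$, and the first event implies the second. If $P_j\le T_j$, then $N_{j-1}(T_j)=N_j(T_j)=K_j$, so $K_{j-1}\ge K_j$. Thus $K_{j-1}=K_j$ and $P_j\le T_{j-1}$. □

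In particular, BH rejects $H_{01}$ exactly when $P_1\le T_1$. Since $T_1$ is independent of $(\mu_1,X_1)$, the error probabilities of BH are

$$t_1=E\,T_1,\qquad t_2=1-E\,G(T_1). \tag{4.8}$$

We begin with the type II error.

**Lemma 2** *BH at the level $\alpha$ satisfies*

$$t_2\le\Psi\!\left(\sqrt{\frac2u\log\frac1{\alpha p}}\right).$$

**Proof.** Using in turn (4.7), symmetry with Lemma 1, independence, and (2.3), we get

$$1\ \ge\ E\sum_{i=1}^m\frac{\mathbf 1\{P_i\le T_0\}}{\max(K_0,1)}
= m\,E\,\frac{\mathbf 1\{P_1\le T_1\}}{K_1}
=\alpha\,E\,\frac{F(T_1)}{T_1}\ \ge\ \alpha p\,E\,\frac{G(T_1)}{T_1}. \tag{4.9}$$

Put $Y=Q^{-1}(T_1)/\sqrt{1+u}$. By (2.2),

$$\frac{G(T_1)}{T_1}=\frac{Q(Y)}{Q(\sqrt{1+u}\,Y)}\ge e^{uY^2/2}.$$

Jensen's inequality and (4.9) now give

$$e^{u(EY)^2/2}\le E\,e^{uY^2/2}\le\frac1{\alpha p}.$$

Finally, $t_2=E\,\Psi(Y)\le\Psi(EY)$ by (4.8) and the concavity of $\Psi$. □

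**Lemma 3** *BH at the level $\alpha$ satisfies*

$$t_1\le\frac{\alpha p}{1-\alpha}+\frac{\alpha}{m(1-\alpha)^2}.$$

**Proof.** Let $1\le j<m$. The same four facts as in (4.9) give

$$EK_j=j+(m-j)\Pr(P_{j+1}\le T_{j+1})=j+(m-j)\,EF(T_{j+1})\le j+mp+\alpha\,EK_{j+1}.$$

Since $K_m=m$, iteration yields

$$EK_1\le\sum_{j=1}^m\alpha^{j-1}(j+mp)\le\frac1{(1-\alpha)^2}+\frac{mp}{1-\alpha}.$$

By (4.8), $t_1=\alpha\,EK_1/m$. □

Besides (A), the theorem uses the assumption

**(B):** $\quad\limsup p<1,\quad \liminf mp>0,\quad \limsup\alpha<1$.

**Theorem 1** *Assume (A) and (B). BH at the level $\alpha$ is asymptotically optimal if*

$$2\log(f/\alpha)\sim\log v\qquad\text{and}\qquad \alpha\delta\sqrt{\frac{u}{\log v}}\to0. \tag{4.10}$$

**Proof.** Insert Lemmas 2 and 3 into (2.1), and use (3.5), (3.6) and $fp\le1$. This gives

$$1\le\frac{R_{BH}}{R_{opt}}\le\max\left\{1,\sqrt{\frac{2\log(1/(\alpha p))}{\log v}}\right\}+\frac{\alpha\delta}{\Psi(x)}\left(\frac1{1-\alpha}+\frac1{mp(1-\alpha)^2}\right). \tag{4.11}$$

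By (B), $\log(1/(\alpha p))=\log(f/\alpha)+O(1)$, so the maximum tends to one. The last bracket is bounded by (B), and $\alpha\delta/\Psi(x)\asymp\alpha\delta/x\to0$. □

**Remark 1.** Theorem 1 contains Theorem 5 of [5], both for $C=0$ and for $C>0$. That theorem assumes (A), together with $m\to\infty$, $p\to0$, $mp\ge(\log m)^\gamma$ and $\alpha\to\alpha_0<1$, which imply (B). Its conditions on the level, numbered (4.30)–(4.32) there, are

$$s\to0,\qquad 2s\log(f/\alpha)-\log\log(f/\alpha)\to-\infty,\qquad\text{where}\quad 1+s=\frac{\log(f\delta\sqrt u)}{\log(f/\alpha)} .$$

Since $f\delta\sqrt u=\sqrt v$, the first is the first part of (4.10). The expression in the second equals $\log\big(\alpha^2\delta^2u/\log(f/\alpha)\big)$. Given the first condition, the second is therefore equivalent to the second part of (4.10).

The remaining hypotheses of [5], among them the growth bounds (6.51) and (6.57), are not used. Assumption (B) also admits $mp\to c\in(0,\infty)$, the case conjectured in [5] and proved for $C>0$ in [4].

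## 5. Characterization of the optimal thresholds and levels

Here we also use the standard estimate $Q(z)\asymp e^{-z^2/2}/z$ as $z\to\infty$. It implies that $Q^{-1}(t)^2\sim2\log(1/t)$ as $t\to0$.

**Theorem 2** *Under (A), every asymptotically optimal rule satisfies*

$$2\log(1/t_1)\sim\log v\qquad\text{and}\qquad f\delta t_1=o(x). \tag{5.12}$$

*For a fixed threshold rule these conditions are also sufficient.*

**Proof.** Put $y=Q^{-1}(t_1)/\sqrt{1+u}$. The likelihood ratio of the whole sample for $H_{A1}$ against $H_{01}$ is an increasing function of $|X_1|$. By the Neyman–Pearson lemma $t_2\ge\Psi(y)$, with equality for fixed threshold rules. Moreover,

$$\frac{y^2}{x^2}\sim\frac{2\log(1/t_1)}{\log v}\qquad\text{whenever } 0<t_1\to0. \tag{5.13}$$

So (5.12) implies $y\sim x$, and sufficiency follows from (2.1), (3.5) and (3.6).

For necessity, note that $f\delta=x\sqrt{v/\log v}$. By (3.4) and (2.2), the type I error probability of the oracle is at most $Q(\sqrt{\log v})\le v^{-1/2}$. Since also $x_*\sim x$, we have $R_{opt}=mp\delta_A(\Psi(x)+o(x))$. An asymptotically optimal rule therefore satisfies

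$$f\delta t_1+\Psi(y)\le f\delta t_1+t_2=\Psi(x)+o(x). \tag{5.14}$$

It follows that $\limsup t_2<1$, so $t_1>0$ eventually, and that $t_1=O(\sqrt{\log v/v})$. By (5.13), $\liminf y/x\ge1$. Hence $\Psi(y)\ge\Psi(x)-o(x)$, and (5.14) gives $f\delta t_1=o(x)$.

Suppose that $y\ge(1+\epsilon)x$ along a subsequence, for some $\epsilon>0$. There $\Psi(y)-\Psi(x)\ge\epsilon x\,\Psi'((1+\epsilon)x)\asymp x$, which contradicts (5.14). Thus $y\sim x$, and (5.13) completes the proof. □

The first corollary is Theorem 2 of [5].

**Corollary 1** *Under (A), the rule rejecting when $X_i^2/\sigma^2>c^2=\log v+z$ is asymptotically optimal if and only if $z=o(\log v)$ and $z+2\log\log v\to\infty$.*

**Proof.** Here $t_1=Q(c)$, so the first part of (5.12) means that $c^2\sim\log v$. In that case $f\delta t_1/x\asymp e^{-z/2}/\log v$. □

**Corollary 2** *Under (A) and (B), condition (4.10) is necessary and sufficient for the asymptotic optimality of each of the following rules:*

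1. *BH at the level $\alpha$;*
2. *a fixed threshold rule whose Bayesian FDR, $(1-p)t_1/F(t_1)$, equals $\alpha$;*
3. *the Bonferroni correction at the level $\alpha$, provided that $mp$ is bounded.*

**Proof.** Under (B) we have $p\asymp1/f$, so (5.12) and (4.10) are equivalent whenever $t_1\asymp\alpha p$. This settles the third rule, for which $t_1=\alpha/m$.

For BH, Lemma 3 gives $t_1=O(\alpha p)$, while $t_1=ET_1\ge\alpha\,EK_0/m\ge\alpha p(1-t_2)$. For the second rule $t_1=\alpha(1-t_2)/(f(1-\alpha))$. If either rule is asymptotically optimal, then $\limsup t_2<1$ by (5.14). Hence $t_1\asymp\alpha p$, and necessity follows from Theorem 2.

Sufficiency for BH is Theorem 1. The second rule has $t_1=O(\alpha p)$ and $G(t_1)/t_1=f(1-\alpha)/\alpha\le1/(\alpha p)$. The latter is the conclusion of (4.9) with the constant $t_1$ in place of $T_1$. So the bound of Lemma 2 holds for this rule, and the proof of Theorem 1 applies. □

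## 6. Discussion

The threshold of Genovese and Wasserman [9] solves $F(t)/t=1/\alpha$, and the earlier proofs show that the BH threshold is close to this solution with high probability. The computation (4.9) shows that $E[F(T_1)/T_1]\le1/\alpha$ for every $m$. This one-sided statement about a mean is all that the type II error requires, and it remains true when $mp$ is bounded and $K_1$ does not concentrate.

The argument also explains why no upper bound on $u$ is needed. A deviation inequality adds the probability of an exceptional event to $t_2$. When $C=0$ the optimal $t_2$ can tend to zero arbitrarily fast, so that probability must be compared with $x$. Lemma 2 has no additive remainder.

Lemmas 1 and 3 and inequality (4.9) hold for any distribution $G$ of the p-values under the alternative. Their proofs do use the independence of the tests. The method says nothing about the distance between the BH threshold and its deterministic approximation, for which we refer to [4, Theorem 5.1].
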